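# TIGHT ENTROPY BOUNDS FOR QUANTUM BAYES DECISIONS WITH MANY HYPOTHESES

Claude

*Autonomous unpublished manuscript*

The residual Shannon information of a classical experiment with Bayes error $e$ is bounded from below by Kovalevsky's polygon. We look for the corresponding bound when the observation is a quantum system of arbitrary finite dimension. For $n\ge n_0$ hypotheses, where $n_0$ is an absolute constant which we do not evaluate, the tight bound is found for all $e$. It equals $-\ln(1-e)$ when $1/(1-e)$ times the identity is a sum of $n$ projections, and it is linear between such points. It thus consists of one logarithmic arc and infinitely many segments. For every $n\ge2$ we show that the min-entropy bound $-\ln(1-e)$ is tight at no other point. For $n\ge5$ the joint range of error and information is not closed. With $n=d^2$, the same results hold for the conditional entropy and the entanglement recovery fidelity of a $d$-level system.

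*Keywords:* Bayes error, conditional von Neumann entropy, Kovalevsky bound, sums of projections, entanglement recovery

*Classification:* 62C10, 62B10, 81P45

## 1. INTRODUCTION

Morales and Vajda [10] judged an information criterion by the tight upper and lower bounds which link it to the Bayes error $e$. For the residual Shannon information $H$ of a classical experiment with $n$ hypotheses, the upper bound is Fano's,

$$H\le -e\ln e-(1-e)\ln(1-e)+e\ln(n-1).\tag{1}$$

The lower bound, due to Kovalevsky [7] (see also Feder and Merhav [4]), is the polygon with vertices

$$(1-1/\mu,\ \ln\mu),\qquad \mu=1,2,\dots,n.\tag{2}$$

Its first segment is the inequality $H\ge(2\ln2)\,e$ of Hellman and Raviv [5].

Part of this theory carries over to quantum observations. Renes [12] showed that the bounds for the quadratic criterion of Vajda [14] keep their classical form, and (1) also remains valid. Kovalevsky's bound holds for $n=2$, by an inequality of Briët and Harremoës [2], but it fails for $n\ge3$. The standard substitute is the min-entropy bound

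$$H\ge-\ln(1-e),\tag{3}$$

see König, Renner and Schaffner [6] and Tomamichel [13]. Zhu, Hayashi and Chen [15] studied equality in (3) in the language of coherence measures. Patil [11] recently obtained sharp error bounds for a different criterion, the conditional subentropy.

In this paper we determine the quantum counterpart of (2) for all $n\ge n_0$. The integers $\mu$ are replaced by the real numbers $\mu\ge1$ for which $\mu I$ is a sum of $n$ orthogonal projections. These numbers were described by Kruglyak, Rabanovich and Samoilenko [8]. For $n\ge5$ they form an interval and two sequences converging to its endpoints. The main difficulty is to prove that no experiment, in any dimension, lies below a chord joining two neighbouring points. For $3\le n<n_0$ we do not decide this. There we find exactly where (3) is tight, and we determine the bound up to $1/(8(n-1)^2)$.

Our induction over the chords is modelled on the reflections which [8] applies to exact scalar sums. What is new is a version for arbitrary sums and for weights which need not commute with the projections. The use of [8] to prove non-closure goes back to Dykema, Paulsen and Prakash [3], who treated quantum correlations. The passage from approximate to exact traces in Section 3 is in the spirit of Mančinska, Prakash and Schafhauser [9].

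Sections 2 and 3 describe the model and the results valid for all $n$. Section 4 contains the induction. The main theorem is in Section 5 and its bipartite form in Section 6.

## 2. QUANTUM DECISION MODEL

An *experiment* is a family $\mathcal E=(A_1,\dots,A_n)$ of positive semidefinite operators on a finite-dimensional Hilbert space $V$ such that $\rho=\sum_\theta A_\theta$ has trace one. Here $A_\theta$ is the prior probability of the hypothesis $\theta$ times the corresponding density operator. The *Bayes error* $e_B(\mathcal E)$ is given by

$$1-e_B(\mathcal E)=\max\sum_\theta\operatorname{tr}A_\theta M_\theta=\min\{\operatorname{tr}Y:\ Y\ge A_\theta\text{ for all }\theta\}.\tag{4}$$

The maximum is over $M_\theta\ge0$ with $\sum M_\theta=I$, and the second equality is semidefinite duality [6]. With $D(A\|B)=\operatorname{tr}A(\ln A-\ln B)$, the *residual information* is the conditional von Neumann entropy

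$$H(\mathcal E)=\operatorname{tr}\rho\ln\rho-\sum_\theta\operatorname{tr}A_\theta\ln A_\theta=-\sum_\theta D(A_\theta\|\rho).\tag{5}$$

Let $\mathcal R_n$ be the set of all pairs $(e_B(\mathcal E),H(\mathcal E))$. Both coordinates are affine under weighted direct sums of experiments, so $\mathcal R_n$ is convex. Its upper boundary is (1), which is attained classically. We study its lower boundary, the convex function

$$\mathcal H_n^-(e)=\inf\{H(\mathcal E):e_B(\mathcal E)=e\},\qquad 0\le e\le1-1/n.$$

Restricting to the uniform prior changes nothing, because an experiment can be replaced by the direct sum of its $n$ cyclic relabellings.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm. We use joint convexity of $D$, Pinsker's inequality, and the following standard facts [1, 13]. In them $\sigma,A\ge0$, $Y>0$, and $K,K'$ are Hermitian.

- **(a)** $\operatorname{tr}\sigma\ln\sigma\ge\operatorname{tr}\sigma K+\operatorname{tr}\sigma-\operatorname{tr}e^K$.
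- **(b)** $\operatorname{tr}e^{K+K'}\le\operatorname{tr}e^Ke^{K'}$ and $\operatorname{tr}e^{2(K+K')}\le\operatorname{tr}(e^Ke^{K'})^2$.
- **(c)** The compression of $\ln Y$ to a subspace is at most the logarithm of the compression of $Y$.
- **(d)** $D(A\|Y)\le\operatorname{tr}AY^{-1/2}AY^{-1/2}-\operatorname{tr}A$.

Fact (d) is the comparison of $D$ with the sandwiched Rényi divergence of order 2, followed by $\ln t\le t-1$.

We may restrict $V$ to the support of $\rho$. Then the minimizer $Y$ in (4) is invertible, and

$$A_\theta=\xi Q_\theta\xi,\qquad \xi=Y^{1/2},\qquad 0\le Q_\theta\le I.\tag{6}$$

For any such $Q_\theta$ and any Hermitian $\xi$, put $Q=\sum_\theta Q_\theta$ and define the *defect*

$$\Delta(\xi)=\sum_\theta\operatorname{tr}\xi Q_\theta\xi(I-Q_\theta)=\sum_\theta\Big(\operatorname{tr}\xi^2(Q_\theta-Q_\theta^2)+\tfrac12\|[\xi,Q_\theta]\|^2\Big).\tag{7}$$

**Lemma 2.1.** For every $Y>0$ and all $A_\theta$ of the form (6), normalized or not, the quantity (5) satisfies $H\ge D(\rho\|Y)+\Delta(\xi)$.

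*Proof.* We have $H=D(\rho\|Y)-\sum_\theta D(A_\theta\|Y)$. By (d), $-D(A_\theta\|Y)\ge\operatorname{tr}\xi^2Q_\theta-\operatorname{tr}\xi Q_\theta\xi Q_\theta$. □

## 3. RELATIONS TO SUMS OF PROJECTIONS

Let $\Sigma_n$ be the set of real $\mu$ such that $\mu I$ is a sum of $n$ orthogonal projections on some nonzero Hilbert space. We use the following results of [8]. First, $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,3/2,2,3\}$. For $n\ge4$ put

$$\lambda_0=0,\qquad\lambda_{k+1}=\frac n{n-\lambda_k}.\tag{8}$$

This sequence increases to $\lambda_*=(n-\sqrt{n^2-4n})/2\le2$, and

$$\Sigma_n=\{\lambda_k:k\ge0\}\cup[\lambda_*,\,n-\lambda_*]\cup\{n-\lambda_k:k\ge0\}.\tag{9}$$

Finally, every rational point of $\Sigma_n$ is realized in finite dimension.

A *gap* is an interval $(\lambda,\lambda')$ between neighbouring points of $\Sigma_n\cap[1,n]$. To each gap we attach the constants $a$ and $b>0$ determined by

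$$\ln\lambda=a-b/\lambda,\qquad\ln\lambda'=a-b/\lambda'.\tag{10}$$

Writing $\mu=1/(1-e)$, define

$$\Phi_n(e)=\begin{cases}\ln\mu&\text{if }\mu\in\Sigma_n,\\ a-b(1-e)&\text{if }\mu\text{ lies in a gap with constants }a,b.\end{cases}\tag{11}$$

**Example 3.1.** Three equiprobable qubit states whose Bloch vectors form an equilateral triangle on a great circle give $e=1/3$ and $H=\ln(3/2)\approx0.405$. Kovalevsky's bound at this error is $0.462$.

**Theorem 3.1.** Let $n\ge2$, $0\le e\le1-1/n$ and $\mu=1/(1-e)$. Then

(i) $\ln\mu\le\mathcal H_n^-(e)\le\Phi_n(e)$;

(ii) $\mathcal H_n^-(e)=\ln\mu$ if and only if $\mu\in\Sigma_n$;

(iii) $(e,\ln\mu)\in\mathcal R_n$ if and only if $\mu$ is a rational point of $\Sigma_n$.

In particular, $\mathcal R_n$ is not closed for $n\ge5$.

*Proof.* (I) Let projections $Q_\theta$ in dimension $m$ have the sum $\mu I$, and put $A_\theta=Q_\theta/(\mu m)$. Then $H=\ln\mu$. The choices $M_\theta=Q_\theta/\mu$ and $Y=I/(\mu m)$ in (4) show that $e_B=1-1/\mu$. Hence all rational points of $\Sigma_n\cap[1,n]$ give points of $\mathcal R_n$. Convexity of $\mathcal H_n^-$, and its resulting continuity in the interior, give $\mathcal H_n^-\le\Phi_n$.

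(II) If $e_B(\mathcal E)=e$ and $Y$ is optimal, then $\mu Y$ has trace one. Lemma 2.1 gives

$$H(\mathcal E)-\ln\mu\ge D(\rho\|\mu Y)+\Delta(\xi)\ge0.\tag{12}$$

This proves (i). If $H(\mathcal E)=\ln\mu$, then $Q=\mu I$, and the $Q_\theta$ are projections by (7). Taking traces shows that $\mu$ is rational. This proves (iii).

(III) Suppose that $H(\mathcal E)\to\ln\mu$ along a sequence of experiments with error $e$. Consider the states $p\mapsto\mu\operatorname{tr}Yp(Q_1,\dots,Q_n)$ on the $*$-algebra of polynomials in $n$ noncommuting self-adjoint variables. They are bounded by one on monomials, so a subsequence converges pointwise to a state $\omega$. By (7) and (12), for every monomial $p$,

$$|\operatorname{tr}Y[Q_\theta,p]|\le2\|\xi\|\,\|[\xi,Q_\theta]\|\to0.$$

Thus $\omega$ is a trace. Also $\operatorname{tr}Y(Q_\theta-Q_\theta^2)^2\to0$, and by Pinsker's inequality

$$\operatorname{tr}Y(Q-\mu)^2=\operatorname{tr}(\rho-\mu Y)(Q-\mu)+\tfrac12\|[\xi,Q]\|^2\to0.$$

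In the GNS representation of $\omega$ the variables act as contractions. Since $\omega$ is a trace, a self-adjoint $p$ with $\omega(p^2)=0$ acts as zero. The variables therefore act as projections with sum $\mu I$, so $\mu\in\Sigma_n$. Together with (i) this proves (ii). □

**Remark 3.1.** Every gap satisfies $\lambda'/\lambda\le n/(n-1)$. Hence the two bounds in (i) differ by at most $1/(8(n-1)^2)$.

## 4. TRACE INEQUALITIES FOR PROJECTIONS

In this section $n\ge4$, the $Q_\theta$ are projections, and all spaces are finite-dimensional.

On a direct sum $W=W_1\oplus\dots\oplus W_n$, let $E$ be the map which deletes the off-diagonal blocks of an operator. A *Gram operator* is an operator $G\ge0$ on such a sum with $EG=I$. Projections $Q_\theta$ define one as follows. Take $W_\theta=\operatorname{ran}Q_\theta$ and $T(v_1,\dots,v_n)=\sum v_\theta$. Then

$$TT^*=Q,\qquad G=T^*T,\qquad EG=I.\tag{13}$$

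A function $s\ge0$ on $[0,\infty)$ with $s(0)=0$ is called *admissible* if

$$\operatorname{tr}\zeta\,s(G)^{1/2}\zeta\,s(G)^{1/2}\le\operatorname{tr}\zeta^2\tag{14}$$

for every Gram operator $G$ and every Hermitian block-diagonal $\zeta$. The first lemma turns admissibility into an information bound.

**Lemma 4.1.** Let $b\ge0$, and let $s$ be admissible with $s(g)\ge\exp(a-b/g)$ for $g>0$. Then for all $Y>0$ and all projections $Q_\theta$, the operators (6) satisfy

$$H-a\operatorname{tr}\rho+b\operatorname{tr}Y\ge0.\tag{15}$$

*Proof.* Put $\sigma=T^*YT$, $C=E\sigma>0$ and $\zeta=C^{1/2}$. The nonzero eigenvalues of $\sigma$ are those of $\rho$, and the eigenvalues of $C$ are the nonzero eigenvalues of the $A_\theta$. Thus $H=\operatorname{tr}\sigma(\ln\sigma-\ln C)$.

We work on $\operatorname{ran}G=\operatorname{ran}\sigma$. Let $Z$ be the compression of $\zeta$ to this subspace, and put $K=2\ln Z+\ln s(G)$. Since $TG^{-1}T^*$ is a projection, $\operatorname{tr}\sigma G^{-1}\le\operatorname{tr}Y$. Together with (c) this gives

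$$\operatorname{tr}\sigma K\ge\operatorname{tr}\sigma\ln C+a\operatorname{tr}\rho-b\operatorname{tr}Y.$$

By (b) and (14),

$$\operatorname{tr}e^K\le\operatorname{tr}\big(Zs(G)^{1/2}\big)^2=\operatorname{tr}\big(\zeta s(G)^{1/2}\big)^2\le\operatorname{tr}\zeta^2=\operatorname{tr}\sigma.$$

Now (a) gives (15). □

The next two lemmas turn admissibility into an inequality for sums of projections.

**Lemma 4.2.** Let $u(0)\ge0$ and $u(g)>0$ for $g>0$. Suppose that $s(g)=g^2/u(g)$, with $s(0)=0$, is admissible. Then for every Hermitian $\xi$,

$$\operatorname{tr}\xi^2(u(Q)-Q)+\Delta(\xi)\ge0.$$

*Proof.* Put $\zeta=E(T^*\xi T)$, so that $\operatorname{tr}\zeta^2=\operatorname{tr}\xi^2Q-\Delta(\xi)$. Let $w=u(Q)^{1/4}$, with the inverse taken on $\operatorname{ran}Q$. Then

$$\operatorname{tr}\zeta^2=\operatorname{tr}\xi T\zeta T^*\le\|w\xi w\|\,\|w^{-1}T\zeta T^*w^{-1}\|.$$

Since $T^*w^{-2}T=s(G)^{1/2}$, the last factor is at most $\|\zeta\|$ by (14). Hence $\operatorname{tr}\zeta^2\le\|w\xi w\|^2\le\operatorname{tr}\xi^2u(Q)$. □

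**Lemma 4.3.** Let $\xi_{ij}$ be the entries of a Hermitian $\xi$ in an eigenbasis of $Q$ with eigenvalues $q_i$. Then, with $0/0=0$,

$$\sum_{i,j}|\xi_{ij}|^2\frac{(q_i-q_j)^2}{q_i+q_j}\le2\Delta(\xi).$$

*Proof.* Define $N:W\to V$ by $N(v_1,\dots,v_n)=\sum(I-Q_\theta)\xi v_\theta$. Then $\|N\|^2=\Delta(\xi)$ and $[\xi,Q]=NT^*-TN^*$. The polar decomposition of $T^*$ gives $NT^*=BQ^{1/2}$ with $\|B\|\le\|N\|$. Therefore

$$(q_j-q_i)\xi_{ij}=B_{ij}\sqrt{q_j}-\overline{B_{ji}}\sqrt{q_i}.$$

Apply the Cauchy–Schwarz inequality and sum over $i,j$. □

For $k\ge0$, let $\mathcal F_k$ be the class of convex $C^1$ functions $F$ on $\mathbb R$ which are affine on $(-\infty,-1]$ and on $[3,\infty)$, are $C^3$ on $[-1,3]$, and satisfy

$$F(\lambda_k)=F(\lambda_{k+1})=0,\qquad 1\le F''\le2\ \text{ and }\ |F'''|\le1\ \text{ on }[-1,3].$$

Since $F'$ vanishes somewhere in $[0,2]$, we have $|F'|\le6$. Put

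$$L_F(\xi)=\operatorname{tr}\xi^2\big(F(Q)-QF'(Q)\big)+\operatorname{tr}\xi Q\xi F'(Q).\tag{16}$$

The statement to be proved by induction on $k$ is

$$L_F(\xi)+40\,\Delta(\xi)\ge0\quad\text{for all }F\in\mathcal F_k,\text{ all projections }Q_\theta\text{ and all Hermitian }\xi.\tag{$P_k$}$$

For $F\in\mathcal F_k$ define

$$s_F(g)=\frac{g^2}{g+F(g)/16}\quad(g>0),\qquad s_F(0)=0.$$

The denominator is positive, because $F(g)\ge-g$ for $g\ge0$.

**Lemma 4.4.** If $s_F$ is admissible for all $F\in\mathcal F_k$, then $(P_k)$ holds.

*Proof.* Lemma 4.2 gives $\operatorname{tr}\xi^2F(Q)+16\Delta(\xi)\ge0$. Further,

$$\operatorname{tr}\xi^2F(Q)-L_F(\xi)=\tfrac12\sum_{i,j}|\xi_{ij}|^2(q_i-q_j)\big(F'(q_i)-F'(q_j)\big).\tag{17}$$

For $0\le q<p$ we claim that $F'(p)-F'(q)\le24(p-q)/(p+q)$. If $p\le6$, this follows from $F''\le2$. If $q\ge3$, the left side is zero. In the remaining case the left side is at most 6 and the right side at least 8. By Lemma 4.3, (17) is therefore at most $24\Delta(\xi)$. □

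**Lemma 4.5.** $(P_0)$ holds.

*Proof.* Let $F\in\mathcal F_0$, so that $F(0)=F(1)=0$. Put $\beta=F'(1)$ and $r(g)=F(g)/g$ for $g>0$. Second divided differences of $F$ lie in $[0,1]$. Hence $0\le\beta\le1$ and $|r(g)|\le\min\{|g-1|,6\}$.

The convex function $F(g)-\beta(g-1)$ is at least $(g-1)^2/2$ on $[0,3]$, and so at least $g-1$ for $g\ge3$. Thus

$$16\big(F(g)-\beta(g-1)\big)\ge\beta(g-1)r(g).$$

This is equivalent to

$$g-s_F(g)=\frac{F(g)}{16+r(g)}\ge\frac{\beta(g-1)}{16}.$$

The inequality between the outer terms also holds at $g=0$. For $s=s_F$, the left side of (14) is therefore at most

$$\operatorname{tr}\zeta^2s_F(G)\le\operatorname{tr}\zeta^2\big(G-\beta(G-I)/16\big)=\operatorname{tr}\zeta^2,$$

because $EG=I$. Apply Lemma 4.4. □

For $k\ge1$, let $\mathcal G_k$ be the class of convex functions $\varphi$ on $(0,\infty)$ which are $C^3$ on $[1/2,2]$ and satisfy

$$\varphi(1/\lambda_k)=\varphi(1/\lambda_{k+1})=0,\qquad \tfrac1{128}\le\varphi''\le4\ \text{ and }\ |\varphi'''|\le16\ \text{ on }[1/2,2].$$

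The next lemma is the induction step. It uses the map $g\mapsto n(1-1/g)$, which by (8) sends $(\lambda_k,\lambda_{k+1})$ onto $(\lambda_{k-1},\lambda_k)$. This map stretches by a factor of order $n$, and the stretching absorbs the constant in $(P_{k-1})$.

**Lemma 4.6.** There is an absolute constant $n_0\ge27$ with the following property. If $n\ge n_0$, $k\ge1$ and $(P_{k-1})$ holds, then for every $\varphi\in\mathcal G_k$ the function

$$s(g)=\frac g{1+\varphi(1/g)}\quad(g>0),\qquad s(0)=0,$$

is admissible.

*Proof.* All constants below, including those in $O(\cdot)$ and in "large $n$", are independent of $n$, $k$ and $\varphi$.

(I) *Choice of $F$.* By (8), the zeros of $\varphi$ lie in $[1-2/n,1]$. Hence $\varphi\ge-O(n^{-2})$ everywhere. On $[1/2,2]$, both $\varphi(x)$ and $\varphi'(x)$ are $O(|x-1|+1/n)$. Put $\psi=\varphi/(1+\varphi)$, so that

$$g-s(g)=g\,\psi(1/g),\qquad\psi''=\frac{\varphi''}{(1+\varphi)^2}-\frac{2\varphi'^2}{(1+\varphi)^3}.$$

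There are absolute constants $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$ such that, for large $n$,

$$\tfrac1{256}\le\psi''\le8\ \text{ and }\ \psi'''=O(1)\ \text{ if }|x-1|\le\delta,\qquad \psi\ge\varepsilon\ \text{ if }|x-1|\ge\delta.\tag{18}$$

The last bound holds because convexity gives $\varphi(x)\ge\min\varphi(1\pm\delta)\ge\delta^2/1024$ for $|x-1|\ge\delta$.

Put $c=2\psi''(1)/(3n^2)$, and let

$$F(t)=c^{-1}\psi(1-t/n)\qquad(-1\le t\le3),$$

continued by its tangents outside this interval. On $[-1,3]$ we have $F''=3/2+O(1/n)$ and $F'''=O(1/n)$. By (8), $F$ vanishes at $\lambda_{k-1}$ and $\lambda_k$. So $F\in\mathcal F_{k-1}$ for large $n$. Since $c=O(n^{-2})$ and $|F'|\le6$, we may also assume that

$$|cF|\le\varepsilon/2\ \text{ on }[-n,n],\qquad40\,cn\le\varepsilon/16.\tag{19}$$

(II) *A scalar inequality.* Define

$$\tau(g)=\begin{cases}n(1-1/g)&\text{if }g\ge1/2,\\ n&\text{if }0\le g<1/2,\end{cases}\qquad R(g)=g-s(g)-c\,gF(\tau(g)),\qquad\gamma=\sqrt s.$$

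The values of $\tau$ lie in $[-n,n]$, and $R(0)=0$. If $|1/g-1|\le\delta$, then $R(g)\ge0$, because $\psi$ lies above its tangents on $[1-\delta,1+\delta]$. For all other $g>0$, (18) and (19) give $R(g)\ge\varepsilon g/2$. Thus $R\ge0$ everywhere.

Now let $g<1/2\le g'$. Then $R(g)\ge\varepsilon\gamma(g)^2/2$, since $s(g)\le g$. Also

$$R(g')+\gamma(g')^2=g'\big(1-cF(\tau(g'))\big)\ge1/4.$$

Using $x^2+(x-y)^2\ge y^2/2$, we obtain

$$R(g)+R(g')+\big(\gamma(g)-\gamma(g')\big)^2\ge\frac\varepsilon2\Big(R(g')+\frac{\gamma(g')^2}2\Big)\ge\frac\varepsilon{16}.\tag{20}$$

(III) *The reflected projections.* Let $G$ and $\zeta$ be as in (14). Let $\Pi$ be the spectral projection of $G$ for $[0,1/2)$, and let $U$ act on $W_\theta$ as multiplication by $\exp(2\pi i\theta/n)$. Consider the $n$ projections $U^j\Pi U^{-j}$, $1\le j\le n$, on $W$. Since $G\tau(G)=n(G-I+\Pi)$, their sum is

$$Q^\#=nE\Pi=E\big(G\tau(G)\big).$$

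Let $L_F^\#$ and $\Delta^\#$ be (16) and (7) for these projections. As $U$ commutes with $\zeta$,

$$\Delta^\#(\zeta)=n\operatorname{tr}\zeta\Pi\zeta(I-\Pi).\tag{21}$$

Put $\alpha(t)=F(t)-tF'(t)$. The operators $\zeta\alpha(Q^\#)\zeta$ and $\zeta F'(Q^\#)\zeta$ are block-diagonal. In traces against them we may therefore replace $I$ by $G$, and $Q^\#$ by $G\tau(G)$. Let $v_i$ and $w_l$ be orthonormal eigenbases of $G$ and $Q^\#$, with eigenvalues $g_i$ and $q_l$. Then

$$L_F^\#(\zeta)=\sum_{i,l}|\langle v_i,\zeta w_l\rangle|^2\,g_i\big(\alpha(q_l)+\tau(g_i)F'(q_l)\big)\le\operatorname{tr}\zeta^2GF(\tau(G)),\tag{22}$$

because $F$ lies above its tangents.

(IV) *Proof of (14).* Put $\zeta_{ij}=\langle v_i,\zeta v_j\rangle$. Since $\operatorname{tr}\zeta^2=\operatorname{tr}\zeta^2G$,

$$\operatorname{tr}\zeta^2-\operatorname{tr}\big(\zeta\gamma(G)\big)^2=c\operatorname{tr}\zeta^2GF(\tau(G))+\frac12\sum_{i,j}|\zeta_{ij}|^2\Big(R(g_i)+R(g_j)+\big(\gamma(g_i)-\gamma(g_j)\big)^2\Big).$$

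Every term of the last sum is nonnegative. Keep those for which $g_i$ and $g_j$ lie on opposite sides of $1/2$. By (19)–(22), the right side is at least

$$cL_F^\#(\zeta)+\frac\varepsilon{16}\operatorname{tr}\zeta\Pi\zeta(I-\Pi)\ge c\big(L_F^\#(\zeta)+40\Delta^\#(\zeta)\big).$$

This is nonnegative by $(P_{k-1})$. □

**Theorem 4.1.** For $n\ge n_0$, $(P_k)$ holds for every $k\ge0$.

*Proof.* The case $k=0$ is Lemma 4.5. Let $k\ge1$, assume $(P_{k-1})$, and take $F\in\mathcal F_k$. The function $\varphi(x)=xF(1/x)/16$ is convex and vanishes at $1/\lambda_k$ and $1/\lambda_{k+1}$. On $[1/2,2]$,

$$\varphi''(x)=\frac{F''(1/x)}{16x^3}\in\Big[\frac1{128},1\Big],\qquad|\varphi'''(x)|\le8.$$

So $\varphi\in\mathcal G_k$, and the function $s$ of Lemma 4.6 is $s_F$. Lemma 4.4 now gives $(P_k)$. □

## 5. TIGHT INFORMATION BOUNDS

**Theorem 5.1.** For every $n\ge n_0$ and every $0\le e\le1-1/n$,

$$\mathcal H_n^-(e)=\Phi_n(e).$$

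The bound is attained by a finite-dimensional experiment unless $1/(1-e)$ is an irrational point of $[\lambda_*,n-\lambda_*]$.

*Proof.* (I) By Theorem 3.1 and (4), it suffices to prove (15) for the constants $a,b$ of each gap, all $Y>0$ and all $0\le Q_\theta\le I$. The assertion on attainment then follows from Theorem 3.1(iii) and the convexity of $\mathcal R_n$, because the endpoints of all gaps are rational.

Fix $Y$. By (5) and joint convexity of $D$, the left side of (15) is a continuous concave function of $(Q_1,\dots,Q_n)$. Its minimum is attained at an extreme point, so we may assume that the $Q_\theta$ are projections.

(II) Consider a gap $(\lambda_k,\lambda_{k+1})$ with $k\ge1$. By (10), the function $\varphi(x)=bx-a-\ln x$ belongs to $\mathcal G_k$. By Theorem 4.1 and Lemma 4.6, the function

$$s(g)=\frac g{1+\varphi(1/g)}\ge g\exp\big(-\varphi(1/g)\big)=\exp(a-b/g)$$

is admissible. Lemma 4.1 gives (15).

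(III) Consider a gap $(n-\lambda_{k+1},n-\lambda_k)$ with $k\ge0$. The function $f(q)=q\ln q-aq+b$ vanishes at its endpoints. Let $F(t)=(3n/2)f(n-t)$ on $[-1,3]$, continued by its tangents. On this interval $F''(t)=3n/(2(n-t))$, so $F\in\mathcal F_k$.

The projections $I-Q_\theta$ have the sum $nI-Q$ and the same defect as the $Q_\theta$. Let $\bar L_F$ be (16) for them, and put $S=\max\{Q,n-3\}$ by functional calculus. Substitution gives

$$\frac2{3n}\bar L_F(\xi)=\operatorname{tr}Y\big(f(S)-Sf'(S)\big)+\operatorname{tr}\rho f'(S)=\operatorname{tr}Y(b-S)+\operatorname{tr}\rho(\ln S+1-a).$$

By (a) with $K=\ln Y+\ln S$, and by (b),

$$D(\rho\|Y)\ge\operatorname{tr}\rho\ln S+\operatorname{tr}\rho-\operatorname{tr}YS.$$

Combining these relations with Lemma 2.1 and $n\ge27$, we get

$$H-a\operatorname{tr}\rho+b\operatorname{tr}Y\ge\frac2{3n}\bar L_F(\xi)+\Delta(\xi)\ge\frac2{3n}\big(\bar L_F(\xi)+40\Delta(\xi)\big).$$

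This is nonnegative by Theorem 4.1. By (9), there are no other gaps. □

The first gap is $(1,n/(n-1))$. It gives the quantum form of the Hellman–Raviv inequality.

**Corollary 5.1.** For $n\ge n_0$, every experiment satisfies

$$H(\mathcal E)\ge n\ln\frac n{n-1}\cdot e_B(\mathcal E).$$

Equality is attained at every error in $[0,1/n]$.

**Conclusion 5.1.** For $n\ge n_0$, relation (1) and Theorem 5.1 give both boundaries of the joint range of error and information. Unlike Kovalevsky's polygon, the quantum lower bound depends on $n$ even at small errors. It also cannot be computed in any fixed dimension. Indeed, by part (II) of the proof of Theorem 3.1, an experiment attaining it at a rational $\mu\in\Sigma_n$ has $\operatorname{rank}\rho$ divisible by the denominator of $\mu$.

## 6. INFORMATION BOUNDS IN THE BIPARTITE MODEL

Here the unknown hypothesis is replaced by a quantum system of dimension $d\ge2$. Let $\sigma$ be a density operator on $\mathbb C^d\otimes V$, with $V$ finite-dimensional and marginal $\sigma_V$. Its conditional entropy is

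$$H(\sigma\mid V)=\operatorname{tr}\sigma_V\ln\sigma_V-\operatorname{tr}\sigma\ln\sigma.$$

Its *recovery fidelity* $\mathsf f(\sigma)$ is the largest value of $\langle\Omega,(\mathrm{id}\otimes\Lambda)(\sigma)\Omega\rangle$ over channels $\Lambda$ from $V$ to $\mathbb C^d$, where $\Omega$ is a maximally entangled unit vector. By [6],

$$\mathsf f(\sigma)=d^{-1}\min\{\operatorname{tr}Z:\ I\otimes Z\ge\sigma\}.\tag{23}$$

The next proof uses the standard dense-coding construction.

**Theorem 6.1.** For every $d\ge2$, the set of all pairs $\big(1-\mathsf f(\sigma),\ \ln d+H(\sigma\mid V)\big)$ is $\mathcal R_{d^2}$.

*Proof.* Put $n=d^2$ and let $U_\theta$, $\theta\in\mathbb Z_d^2$, be the Weyl unitaries. Associate with $\sigma$ the experiment

$$A_\theta=n^{-1}(U_\theta\otimes I)\sigma(U_\theta\otimes I)^*.$$

Its sum is $d^{-1}I\otimes\sigma_V$, so its residual information is $\ln d+H(\sigma\mid V)$. Averaging over the Weyl group shows that the minimizer in (4) may be taken of the form $n^{-1}I\otimes Z$. By (23), the Bayes error is $1-\mathsf f(\sigma)$.

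Conversely, take any experiment $(B_\eta)$ on $V$, indexed by $\mathbb Z_d^2$. Let $\Pi_\eta$ project onto the Bell vector $(U_\eta\otimes I)\Omega$, and put $\sigma=\sum_\eta\Pi_\eta\otimes B_\eta$ on $\mathbb C^d\otimes(\mathbb C^d\otimes V)$. The associated experiment is

$$A_\theta=n^{-1}\sum_\eta\Pi_{\eta+\theta}\otimes B_\eta.$$

This is an equally weighted direct sum of relabellings of $(B_\eta)$, so it has the same error and information. □

**Corollary 6.1.** If $d^2\ge n_0$, then

$$H(\sigma\mid V)\ge\Phi_{d^2}\big(1-\mathsf f(\sigma)\big)-\ln d,$$

and this bound is tight at every fidelity in $[d^{-2},1]$. For every $d\ge3$, the joint range of conditional entropy and recovery fidelity is not closed.
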